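# A Short Proof Of Strong Convergence For Cesàro Mean Iterations Of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a non-expansive self-mapping, with a fixed point, of a closed convex subset of a reflexive, strictly convex Banach space whose norm is uniformly Gâteaux differentiable. We give a short, self-contained proof of the theorem of Yang, Li and Cui on the strong convergence of a viscosity iteration built from the Cesàro means of $T$. The proof rests on one telescoping inequality. It also shows that their property (A), including boundedness of the domain, is unnecessary, and that their conditions on the coefficients can be weakened.

*Mathematics Subject Classifications: 47H09, 47H10.*

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. A mapping $T:C\to C$ is non-expansive when $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. We write $F(T)$ for its fixed point set, assumed nonempty, and $T_n=\frac1{n+1}\sum_{j=0}^nT^j$ for its Cesàro means.

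In 1997, Shimizu and Takahashi [10] proved in Hilbert space that the iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n$$
converges strongly when $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Shioji and Takahashi [12] and Xu [17] treated uniformly convex spaces under smoothness assumptions. In 2007, Song and Chen [13] replaced $u$ by $f(x_n)$, where $f$ is a contraction, as in Moudafi's viscosity method [7]. Their space is uniformly convex with a weakly sequentially continuous duality mapping. For related schemes see [20]. The usual tool in uniformly convex spaces is Bruck's theorem [2] that $\|T_nx-TT_nx\|\to0$ uniformly in $x\in C$ when $C$ is bounded.

In 2009, Yang, Li and Cui [19] considered the iteration
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\frac1{n+1}\sum_{j=0}^nT^jx_n,\qquad x_0\in C,\tag{1}$$
where $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$. Their space is reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. In place of Bruck's theorem they assume *property (A)*: $C$ is bounded and $\|T_nx-TT_nx\|\to0$ for each $x\in C$. Their main result [19, Theorem 9] states that $\{x_n\}$ then converges strongly to a fixed point of $T$, provided that
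$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad0<\liminf_n\beta_n\le\limsup_n\beta_n<1.\tag{2}$$

Their argument obtains $x_n-T_nx_n\to0$ from Suzuki's lemma [14]. It then compares $\{x_n\}$, through an iterated limit, with an implicit Cesàro scheme whose convergence is referred to [13]. The comparison uses the estimate $\limsup_n\|T_mx_n-T_nx_n\|\le\limsup_n\|T_{n-m}x_n-x_n\|$. This is not justified there, and the means $T_n$ do not in general form a semigroup.

This note proves the theorem without these steps. We apply the convexity of $\|\cdot\|^2$ to the Cesàro mean *before* using the duality mapping. The error term is then an average along the orbit of $x_n$, and this average is controlled by a telescoping sum. We never have to show that $x_n$ or $T_nx_n$ is an approximate fixed point, and we use neither Suzuki's lemma, Bruck's theorem, Banach limits nor subsequences. In the same class of spaces, the proof works without property (A) and with (2) weakened to $\sum\alpha_n=\infty$ and $\alpha_n=o(1-\beta_n)$.

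Several ingredients are classical. Comparison of an explicit iteration with an implicit one is the method of Shioji and Takahashi [11]. Summing the non-expansiveness inequality along an orbit is familiar from nonlinear ergodic theory in Hilbert space (see [15]). Theorem 4 below is a known result of the type due to Browder [1], Reich [9], Takahashi and Ueda [16] and Xu [18]. We prove it in full by the standard minimization argument, using the $\limsup$ functional of Morales [6] (see also [4]). What we have not found in earlier work is the use of Lemma 3 in place of asymptotic regularity of the means.

## 2 Preliminaries

The norm of $X$ is uniformly Gâteaux differentiable if, for each unit vector $v$, the quotient $(\|x+tv\|-\|x\|)/t$ converges as $t\to0$, uniformly over unit vectors $x$. We assume this throughout. For each $x\in X$ there is then exactly one $Jx\in X^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The duality mapping $J$ satisfies $J(tx)=tJx$ for real $t$, and the limit above equals $\langle v,Jx\rangle$.

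We use two textbook facts [15] about a nonempty bounded closed convex set $K$ in a reflexive space. Every continuous convex function on $K$ attains its minimum. If the space is also strictly convex, every point has exactly one nearest point in $K$.

The next two lemmas are standard (see [15] for the first and [5, 17] for the second). We include their proofs.

LEMMA 1. (a) For all $x,y\in X$, $\ \|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$.

(b) For each $v\in X$, the function $x\mapsto\langle v,Jx\rangle$ is uniformly continuous on bounded sets.

PROOF. (a) We have
$$2\|x+y\|^2-2\langle y,J(x+y)\rangle=2\langle x,J(x+y)\rangle\le\|x\|^2+\|x+y\|^2.$$

(b) On the unit sphere the function is a uniform limit of the Lipschitz functions $x\mapsto(\|x+tv\|-\|x\|)/t$, so it is uniformly continuous there. Since it is positively homogeneous and bounded on the sphere, it is uniformly continuous on every ball. ∎

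LEMMA 2. Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\theta_n)a_n+\theta_nc_n$, where $\theta_n\in[0,1]$, $\sum\theta_n=\infty$ and $\limsup c_n\le0$. Then $a_n\to0$.

PROOF. Given $\varepsilon>0$, choose $N$ with $c_n\le\varepsilon$ for $n\ge N$. For such $n$, induction gives $a_{n+1}\le\varepsilon+a_N\prod_{k=N}^n(1-\theta_k)$, and the product tends to $0$. ∎

## 3 Main Results

Let $T:C\to C$ be non-expansive and let $f:C\to C$ be a contraction with constant $\alpha\in[0,1)$. In Lemma 3 and Theorem 4 we take $C$ to be bounded, with diameter $d$. This restriction is removed in Theorem 6.

For $n\ge0$ put $\lambda_n=1/\sqrt{n+1}$, and let $z_n\in C$ be the fixed point of the contraction $(\lambda_nf+T)/(1+\lambda_n)$. Thus
$$z_n-Tz_n=\lambda_nv_n,\qquad\text{where }v_n=f(z_n)-z_n.\tag{3}$$

LEMMA 3. For all $y\in C$ and $n\ge0$,
$$2\lambda_n\langle v_n,J(y-z_n)\rangle\le\|y-Tz_n\|^2-\|Ty-Tz_n\|^2.\tag{4}$$
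Consequently, for all $x\in C$,
$$\frac1{n+1}\sum_{j=0}^n\langle v_n,J(T^jx-z_n)\rangle\le\frac{d^2}{2\sqrt{n+1}}.\tag{5}$$

PROOF. By (3), $y-z_n=(y-Tz_n)-\lambda_nv_n$. Non-expansiveness and Lemma 1(a) give
$$\|Ty-Tz_n\|^2\le\|y-z_n\|^2\le\|y-Tz_n\|^2-2\lambda_n\langle v_n,J(y-z_n)\rangle,$$
which is (4). Now add (4) over $y=x,Tx,\dots,T^nx$. The right side telescopes and is at most $\|x-Tz_n\|^2\le d^2$. Dividing by $2\lambda_n(n+1)$ yields (5). ∎

THEOREM 4. Suppose that $X$ is reflexive and strictly convex with a uniformly Gâteaux differentiable norm, that $C$ is bounded, and that $F(T)\ne\emptyset$. Then $\{z_n\}$ converges strongly to a point $p\in F(T)$.

PROOF. The function $\varphi(x)=\limsup_n\|z_n-x\|^2$ is convex and continuous on $C$, so its set $K$ of minimizers is nonempty, closed and convex. By (3), $\|z_n-Tx\|\le\lambda_nd+\|z_n-x\|$. Hence $\varphi(Tx)\le\varphi(x)$, and $T(K)\subseteq K$. Take $q\in F(T)$ and let $p$ be the unique point of $K$ nearest to $q$. Since $Tp\in K$ and $\|Tp-q\|\le\|p-q\|$, we have $Tp=p$.

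Put $v=f(p)-p$. Taking $y=p$ in (4) gives $\langle v_n,J(z_n-p)\rangle\ge0$. Since $v_n=(f(z_n)-f(p))+v-(z_n-p)$, it follows that
$$\langle v,J(z_n-p)\rangle\ge(1-\alpha)\|z_n-p\|^2.$$
Let $\varepsilon>0$. By Lemma 1(b), there is $s\in(0,\frac12)$ such that
$$\langle v,J(z_n-p-sv)\rangle\ge(1-\alpha)\|z_n-p\|^2-\varepsilon\qquad\text{for all }n.$$
Lemma 1(a) then gives
$$\|z_n-p-sv\|^2\le\big(1-2s(1-\alpha)\big)\|z_n-p\|^2+2s\varepsilon.$$
As $p+sv\in C$ and $p$ minimizes $\varphi$, we obtain
$$\varphi(p)\le\varphi(p+sv)\le\big(1-2s(1-\alpha)\big)\varphi(p)+2s\varepsilon.$$
Thus $(1-\alpha)\varphi(p)\le\varepsilon$ for every $\varepsilon>0$. So $\varphi(p)=0$, which means that $z_n\to p$. ∎

The conditions in our main theorem are $\sum\alpha_n=\infty$ and $\alpha_n=o(1-\beta_n)$. They follow from (2) and are strictly weaker.

EXAMPLE 5. Let $\alpha_n=1/(n+4)$. Both conditions hold if $\beta_n=0$. They also hold if $\gamma_n=1/\sqrt{n+4}$ and $\beta_n=1-\alpha_n-\gamma_n$, in which case $\beta_n\to1$. Neither choice satisfies (2).

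THEOREM 6. Let $C$ be a nonempty closed convex subset of a real Banach space $X$ that is reflexive, strictly convex and has a uniformly Gâteaux differentiable norm. Let $T:C\to C$ be non-expansive with $F(T)\neq\emptyset$, and let $f:C\to C$ be a contraction with constant $\alpha\in[0,1)$. Suppose that $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy

(i) $\alpha_n+\beta_n+\gamma_n=1$; (ii) $\sum_n\alpha_n=\infty$; (iii) $\alpha_n=o(1-\beta_n)$.

Then for every $x_0\in C$ the sequence (1) converges strongly to a fixed point of $T$. In particular, [19, Theorem 9] holds.

PROOF. Take $q\in F(T)$ and $R=\max\{\|x_0-q\|,\ \|f(q)-q\|/(1-\alpha)\}$. The closed convex set $\{x\in C:\|x-q\|\le R\}$ contains $q$ and $x_0$, and both $T$ and $f$ map it into itself. We may therefore assume that $C$ is bounded, with diameter $d$. Let $p$ be given by Theorem 4 and put $v=f(p)-p$. Then $z_n\to p$ and $v_n\to v$.

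By (i) and (iii), we can write $\alpha_n=(1-\beta_n)t_n$ with $t_n\in[0,1]$ and $t_n\to0$. Then (1) becomes
$$x_{n+1}=\beta_nx_n+\frac{1-\beta_n}{n+1}\sum_{j=0}^nw_{nj},\qquad w_{nj}=t_nf(x_n)+(1-t_n)T^jx_n\in C.$$
We have
$$w_{nj}-p=\big[t_n(f(x_n)-f(p))+(1-t_n)(T^jx_n-p)\big]+t_nv,$$
and the vector in brackets has norm at most $(1-(1-\alpha)t_n)\|x_n-p\|$. The factor $1-(1-\alpha)t_n$ lies in $[0,1]$, so Lemma 1(a) gives
$$\|w_{nj}-p\|^2\le\big(1-(1-\alpha)t_n\big)\|x_n-p\|^2+2t_n\langle v,J(w_{nj}-p)\rangle.$$
By the convexity of $\|\cdot\|^2$,
$$\|x_{n+1}-p\|^2\le\big(1-(1-\alpha)\alpha_n\big)\|x_n-p\|^2+2\alpha_nb_n,\tag{6}$$
where
$$b_n=\frac1{n+1}\sum_{j=0}^n\langle v,J(w_{nj}-p)\rangle.$$

The vectors $w_{nj}-p$ and $T^jx_n-z_n$ have norm at most $d$, and they differ by at most $t_nd+\|z_n-p\|$, which tends to $0$. Since also $v_n\to v$, Lemma 1(b) shows that
$$\max_{0\le j\le n}\big|\langle v,J(w_{nj}-p)\rangle-\langle v_n,J(T^jx_n-z_n)\rangle\big|\to0.$$
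Hence (5), with $x=x_n$, gives $\limsup_nb_n\le0$. Lemma 2, applied to (6) with $\theta_n=(1-\alpha)\alpha_n$ and $c_n=2b_n/(1-\alpha)$, now yields $x_n\to p$. ∎

REMARK 7. Strict convexity was used only to find a fixed point of $T$ in the set $K$ in the proof of Theorem 4. It can therefore be replaced by the assumption that every non-expansive self-mapping of a nonempty bounded closed convex subset of $X$ has a fixed point. In particular, the conclusion of Theorem 6 holds in every uniformly smooth space, since such a space is reflexive, has a uniformly Gâteaux differentiable norm and has this fixed point property [3, 15]. The recent preprint [8] asserts the property for all reflexive spaces, which would allow strict convexity to be omitted altogether. We have not verified that result, and nothing above depends on it.
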